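# A Short Proof of the Sharp Sparsity Bound for Pairs of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—For two orthonormal bases of $\mathbb R^N$ with coherence $M$, $l_1$ minimization recovers every representation with at most $(\sqrt2-\frac12)/M$ nonzero entries, and no larger constant is valid for all pairs of bases in all dimensions. This theorem is due to Elad and Bruckstein (sufficiency) and to Feuer and Nemirovski (sharpness). We give a short, self-contained proof. Sufficiency, including the endpoint, follows from one chain of linear inequalities and a difference of two squares. Sharpness follows from summing a constant array by rows and by columns.

**Index Terms**—Basis pursuit, coherence, dictionary, sparse representation.

## I. INTRODUCTION

Let $\Phi,\Psi\in\mathbb R^{N\times N}$ be orthogonal matrices. Their columns $\phi_i,\psi_j$ are called *atoms*, and a vector $\gamma\in\mathbb R^{2N}$ is a *representation* of the signal $S=[\Phi,\Psi]\gamma$. Two ways to select a representation of a given signal are

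$$(P_0)\qquad \text{minimize } \|\gamma\|_0 \quad\text{subject to } S=[\Phi,\Psi]\gamma,$$

$$(P_1)\qquad \text{minimize } \|\gamma\|_1 \quad\text{subject to } S=[\Phi,\Psi]\gamma,$$

where $\|\gamma\|_0$ is the size of the support of $\gamma$. The first problem is combinatorial, while the second is a linear program. We call them *equivalent at $\gamma$* if $\gamma$ is the unique solution of both for the signal it represents.

Guarantees of equivalence are expressed through the coherence

$$M=\max_{i,j}|\langle\phi_i,\psi_j\rangle|.$$

For $(P_0)$, Elad and Bruckstein obtained the following result, whose brief proof is included in Section II.

**Theorem 1** [1]: If $M\|\gamma\|_0<1$, then $\gamma$ is the unique solution of $(P_0)$.

For $(P_1)$, Donoho and Huo [2] gave the sufficient condition $\|\gamma\|_0<\frac12(1+1/M)$, and Elad and Bruckstein [1] gave $M\|\gamma\|_0<\sqrt2-\frac12$. Feuer and Nemirovski then showed that the latter constant cannot be increased. Their main result [3, Theorem 5] identifies

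$$M\|\gamma\|_0\le\sqrt2-\tfrac12 \tag{1}$$

as the exact condition on $M\|\gamma\|_0$ that guarantees equivalence for arbitrary pairs of orthonormal bases.

The earlier proofs of sufficiency known to us take three routes.

- Elad and Bruckstein [1] relax the question to an auxiliary linear program and analyze its dual. Gribonval and Nielsen [4] extend this approach to several bases.
- Feuer and Nemirovski [3] bound the fraction of the $l_1$ norm of a null vector that its largest entries can carry. They then maximize the bound, a rational function of two variables.
- Tropp [5] proves a general exact recovery criterion and verifies it by estimating an inverse Gram matrix. His result is extended to nonorthogonal systems in [6].

The proof below needs no duality, auxiliary optimization problem, or inverse Gram matrix. It starts from the same two facts as [1] and [3], namely (2) and (3) below, the second of which is already used in [2]. Our contribution is the chain (4), which leads from these facts to recovery by three substitutions. The factor at the end of that chain is known: requiring it to be less than 1 is the two-parameter condition of [1], also found in [5] and [7, eq. (5)]. The argument covers equality in (1) as well. That case is stated in [3, Theorem 5], but the estimate there gives only a weak inequality where a strict one is needed.

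For sharpness we use the Hadamard example of [3], which is a counterpart of the Dirac comb example in [2]. We place it in coordinates where it can be checked without computing a transform or invoking a null space characterization.

## II. MAIN RESULT

Two representations of the same signal differ by a vector $(v,w)$ with $\Phi v+\Psi w=0$. Since $v=-\Phi^T\Psi w$ and $w=-\Psi^T\Phi v$, we have

$$|v_i|\le M\|w\|_1,\qquad |w_j|\le M\|v\|_1\qquad\text{for all } i,j. \tag{2}$$

In particular, $v=0$ if and only if $w=0$. Theorem 1 follows by a standard argument (see, e.g., [8]).

*Proof of Theorem 1:* Let $\tilde\gamma=\gamma+(v,w)$ be a different representation of the same signal. By (2),

$$0<\|v\|_1\le M\|v\|_0\|w\|_1\le M^2\|v\|_0\|w\|_0\|v\|_1 .$$

Hence $\|\gamma\|_0+\|\tilde\gamma\|_0\ge\|v\|_0+\|w\|_0\ge2\sqrt{\|v\|_0\|w\|_0}\ge 2/M$, and so $\|\tilde\gamma\|_0>1/M>\|\gamma\|_0$. ∎

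We turn to sufficiency.

**Proposition 2:** If (1) holds, then $\gamma$ is the unique solution of $(P_1)$.

*Proof:* Suppose that $\gamma$ uses $p$ atoms of $\Phi$ and $q$ atoms of $\Psi$. By symmetry we may assume $q\le p$, so that $2Mq<1$.

Let $\gamma+(v,w)$ represent the same signal and have $l_1$ norm at most $\|\gamma\|_1$. Let $A$ be the sum of $|v_i|$ over the $p$ positions used by $\gamma$, and $B$ the sum of $|w_j|$ over the $q$ positions used by $\gamma$. The triangle inequality on the support of $\gamma$ gives

$$0\ge\|\gamma+(v,w)\|_1-\|\gamma\|_1\ge\|v\|_1+\|w\|_1-2A-2B. \tag{3}$$

Therefore, using (2),

$$
\begin{aligned}
\|w\|_1&\le 2A-(1-2Mq)\|v\|_1 &&\text{since } B\le Mq\|v\|_1,\\
&\le(1+2Mq)\,A &&\text{since } A\le\|v\|_1,\\
&\le Mp\,(1+2Mq)\,\|w\|_1 &&\text{since } A\le Mp\|w\|_1 .
\end{aligned}\tag{4}
$$

By (1),

$$2Mp\,(1+2Mq)=\Big(M(p+q)+\tfrac12\Big)^2-\Big(M(p-q)-\tfrac12\Big)^2\le2 .$$

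Equality would require $M(p+q)=\sqrt2-\frac12$ and $M(p-q)=\frac12$, making $(p+q)/(p-q)$ irrational. Thus $Mp(1+2Mq)<1$. Now (4) forces $w=0$, and hence $v=0$. ∎

The next proposition supplies the counterexamples.

**Proposition 3:** Let $n$ be a power of two. There are two orthonormal bases of $\mathbb R^{2n^2}$, with coherence $M=1/(\sqrt2\,n)$, that have the following property. For every integer $L$ with

$$\sqrt2-\tfrac12<ML<1, \tag{5}$$

some $\gamma$ with $\|\gamma\|_0=L$ is the unique solution of $(P_0)$ but is not a solution of $(P_1)$.

*Proof:* When $k$ is a power of two, $\mathbb R^k$ has an orthonormal basis with entries $\pm1/\sqrt k$ that includes the positive constant vector. This is Sylvester's construction: start from $(1)$ and repeatedly replace each basis vector $u$ by the two vectors $(u,\pm u)/\sqrt2$.

Regard signals as arrays with $n$ rows and $2n$ columns. Form $\Phi$ by placing such a basis in each row, with zeros elsewhere, and form $\Psi$ by doing the same in each column. A row and a column share exactly one cell, so

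$$M=\frac1{\sqrt{2n}}\cdot\frac1{\sqrt n}=\frac{1}{\sqrt2\,n}.$$

Number the atoms so that $\phi_1,\dots,\phi_n$ are the constant atoms of the rows and $\psi_1,\dots,\psi_{2n}$ are those of the columns. Then

$$\sqrt2\,(\phi_1+\dots+\phi_n)=\psi_1+\dots+\psi_{2n},$$

because both sides equal $1/\sqrt n$ in every cell.

Put $q=L-n$. Condition (5) says that $(1-1/\sqrt2)\,n<q<(\sqrt2-1)\,n$. Moving $q$ terms to the left gives two representations of one signal:

$$\sqrt2\,(\phi_1+\dots+\phi_n)-(\psi_1+\dots+\psi_q)=\psi_{q+1}+\dots+\psi_{2n}.$$

The left one uses $L<1/M$ atoms, so it is the unique solution of $(P_0)$ by Theorem 1. Its $l_1$ norm is $\sqrt2\,n+q$. Since $q>(1-1/\sqrt2)\,n$, this exceeds the norm $2n-q$ of the right one. ∎

These results give the theorem of Feuer and Nemirovski.

**Theorem 4:** Let $c>0$. The following statements are equivalent.

1. For every $N$ and all orthogonal $\Phi,\Psi\in\mathbb R^{N\times N}$, problems $(P_0)$ and $(P_1)$ are equivalent at every $\gamma$ with $M\|\gamma\|_0\le c$.
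2. $c\le\sqrt2-\frac12$.

*Proof:* Statement 2 implies statement 1 by Theorem 1 and Proposition 2. If $c>\sqrt2-\frac12$, choose a power of two $n$ so large that $M=1/(\sqrt2\,n)$ is less than the length of the open interval $(\sqrt2-\frac12,\ \min\{c,1\})$. This interval contains an integer multiple $ML$ of $M$, and Proposition 3 shows that statement 1 fails. ∎

Two remarks, not needed for the proof, describe the reach of the counterexamples.

*Remark 1:* In Proposition 3, $ML$ is a rational multiple of $\sqrt2$, so it never equals an endpoint of (5). Taking $n=2^{r-1}$ therefore covers every dimension and sparsity level in [3, Proposition 4], where the interval is closed.

*Remark 2:* As in [3], necessity concerns a guarantee valid for all pairs of bases, and a particular pair may do better. However, every individual value $t>\sqrt2-\frac12$ of $M\|\gamma\|_0$ admits a counterexample. To see this, take an example from Proposition 3 with $ML<t\le L$, which exists for large $n$. The largest absolute entry of a matrix is a continuous function on the connected group $SO(N)$. It equals $1$ at $I$, and it equals $M$ at $\Phi^T\Psi$, with one column negated if necessary. It therefore equals $t/L$ at some $U\in SO(N)$. The block diagonal pair $\Phi\oplus I,\ \Psi\oplus U$ has coherence $t/L$. Both problems separate over the blocks, so the example, padded with zeros, is still the unique solution of $(P_0)$ and still does not solve $(P_1)$.

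## III. CONCLUSION

The sharp constant $\sqrt2-\frac12$ for pairs of orthonormal bases has an elementary explanation. Suppose a representation uses $p$ atoms of one basis and $q\le p$ of the other, and satisfies (1). Any competitor of no greater $l_1$ norm must then obey $\|w\|_1\le Mp(1+2Mq)\|w\|_1$ with a factor less than 1, so it coincides with the given representation. Just above the threshold, the rows and columns of an $n\times2n$ array give a strictly better competitor.
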